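\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\Nco}{\mathcal N_{\mathrm{co}}}
\newcommand{\cobar}[1]{\overline{\mathrm{co}(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A subexponential bound on the convex $n$-widths of threshold networks under arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covering numbers show that, under any input distribution, one-hidden-layer threshold networks on $d$ inputs can be approximated to a fixed accuracy by combinations of $2^{O(d)}$ fixed features. Much smaller feature sets are known for special distributions, such as product distributions. We prove that $\exp(d^{1/2+o(1)})$ features suffice for \emph{every} distribution on $\{0,1\}^d$, with no restriction on the hidden weights. More generally, $\exp(b^{1/2}d^{1/2+o(1)})$ features suffice whenever either the inputs or the hidden weights have $b$ bits of precision. The features can themselves be taken to be hidden nodes. The proof writes any independent pair of weight and input distributions as a mixture of independent pairs, in each of which most inputs are classified with a large margin. On the cube, the information cost of this mixture is optimal up to a factor $d^{o(1)}$.
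\end{abstract}

\section{Introduction}

A pattern recognition problem with many inputs becomes much easier once we have a short list of features whose linear combinations approximate every function in the target class. Baxter and Bartlett \cite{BB} asked which classes have such a list. They introduced the convex $n$-width to measure this, and bounded the width of a one-hidden-layer network class by the covering numbers of its hidden nodes. For linear threshold nodes on $d$ inputs, Haussler's theorem \cite{Haussler} then gives $(1/\ep)^{O(d)}$ features for error $\ep$, whatever the input distribution.

For fixed $d$ and small $\ep$ a bound of this form is unavoidable \cite{Barron}, and Siegel and Xu \cite{SX} found the exact rate in $L_2$. The problems motivating \cite{BB} lie in the opposite regime, where $\ep$ is moderate and $d$ is large. There, low-degree polynomials are good features if the input coordinates are independent \cite{KOS,KKMS,BOW}. On the other hand, a single feature set that works for all distributions on $\{0,1\}^d$ must have size $2^{\Omega(d)}$ \cite{Paturi,Sherstov}. This leaves the setting of \cite{BB}, also studied in \cite{KMS}, in which the distribution is arbitrary but the features may be adapted to it. Can a badly chosen distribution force exponentially many features?

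We show that on the cube it cannot: $\exp(d^{1/2+o(1)})$ features are always enough. The theorem also covers inputs with many bits of precision, and arbitrary real inputs when the weights are quantized. To our knowledge, no $2^{o(d)}$ bound on the width valid for all distributions on the cube has been published.

The closest earlier results are algorithmic. Alman, Patel and Servedio \cite{APS} learn functions of $k$ halfspaces from noiseless examples in time $2^{\sqrt d(\log d)^{O(k)}}$. They find one region on which the target is nearly constant and then boost, which does not yield a small feature set common to all targets. Diakonikolas, Kane and Ren \cite{DKR} learn disjunctions agnostically in time $2^{\tilde O(d^{1/3})}$. The preprint \cite{Comp} gives subexponential-time agnostic learners for compositions of halfspaces on the cube. Its approximation controls the coefficient sum of an expansion into phases, whereas we control the dimension.

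The idea of our proof is as follows. A polynomial of degree about $\sqrt d$ in the activation $Y=\ip ax$ recovers its sign, unless $|Y|$ is much smaller than its root mean square. So the obstacle is that $Y$ may concentrate near zero. We remove this concentration by conditioning on about $\sqrt d$ bits of information about $a$ and $x$. The conditioning produces Poincar\'e inequalities, these make the high cumulants of $Y$ small, and a finite form of Marcinkiewicz's theorem then rules out concentration. No independence among the coordinates is used.

Section \ref{defsec} contains definitions and two basic lemmas. In section \ref{thmsec} we state and prove the main theorems and examine how tight they are. Section \ref{appsec} derives consequences for neural networks.

\section{Preliminary definitions}
\label{defsec}

\begin{defn}
The \emph{convex $n$-width} of a subset $K$ of a Banach space is
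$$
c_n(K):=\inf_{\phi_1,\dots,\phi_n}\ \sup_{f\in K}\ \inf_{\sum|\lambda_i|\le1}\Big\|f-\sum_{i=1}^n\lambda_i\phi_i\Big\|.
$$
\end{defn}

Write $\cobar S$ for the closed absolutely convex hull of $S$ and $\N(\ep,S)$ for its covering number. Let $\Nco(\ep,K)$ be the least value of $\N(\ep,S)$ over all $S$ with $\cobar S\supseteq K$. A minimizing $S$ is a \emph{convex $\ep$-core} of $K$. By \cite[Theorem 1]{BB}, $c_n(K)\le\ep$ implies $\Nco(\ep,K)\le n+1$.

Throughout, $d\ge2$ and $1\le b\le d$ are integers, and
$$
\X_d:=\{x\in\Z^d:\|x\|_\infty\le2^b\}.
$$
A \emph{threshold function} has the form $h(x)=\mathbf 1[\ip wx>w_0]$. By Sauer's lemma there are $2^{O(d^3)}$ of them on $\X_d$. Logarithms are natural, $H$ denotes entropy, $I(\cdot\,;\cdot)$ denotes mutual information, and $\|Y\|_m:=(\E|Y|^m)^{1/m}$. For a symmetric $j$-tensor $T$ we write $T[z]:=\ip T{z^{\otimes j}}$, and $\|T\|$ is the Hilbert--Schmidt norm.

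\begin{defn}
A \emph{splitting} of a finitely supported distribution $\nu$ is a finite or countable mixture $\nu=\sum_\omega p_\omega\nu_\omega$. The $\nu_\omega$ are its \emph{pieces}, and its \emph{cost} is
$$
H(\nu)-\sum_\omega p_\omega H(\nu_\omega)=\sum_\omega p_\omega D(\nu_\omega\|\nu).
$$
Given a functional $\Phi$, we call $\nu$ \emph{$\Phi$-stable} if every finite splitting of $\nu$ has cost at least $\Phi(\nu)-\sum_\omega p_\omega\Phi(\nu_\omega)$.
\end{defn}

The cost is the mutual information between $\omega$ and a sample. When pieces are split further, average costs add. A splitting of one factor of a product distribution splits the product at the same cost.

Decompositions with controlled entropy appear in work of Austin \cite{Austin} and Eldan \cite{Eldan}. We need only the following simple version.

\begin{lem}
\label{stable}
Let $\Phi$ be a bounded lower semicontinuous functional on the distributions on a finite set. Every $\nu$ has a finite splitting into $\Phi$-stable pieces of cost at most $\Phi(\nu)-\sum_\omega p_\omega\Phi(\nu_\omega)$.
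\end{lem}

\begin{proof}
Minimize $\sum_\omega p_\omega(\Phi-H)(\nu_\omega)$ over finite splittings. By Carath\'eodory's theorem a bounded number of pieces suffices, so the minimum is attained. Comparison with the trivial splitting bounds the cost. An unstable piece could be split further to lower the minimum.
\end{proof}

Let $\xi$ be a function on a finite set, with values in a translate of a Euclidean space $V$. Draw its argument from $\nu$, let $G$ be an independent standard Gaussian vector in $V$, and put $y:=\xi+G$ and $I(\nu):=I(\xi;y)$. The Gaussian channel bound and the chain rule give
\begin{equation}
\label{info}
I(\nu)\le\tfrac12\E|\xi-\E\xi|^2,\qquad I(\nu)-\sum_\omega p_\omega I(\nu_\omega)=I(\omega;y)\ge0.
\end{equation}

\begin{defn}
The vector $\xi$ is \emph{diffuse} if $\Var\E[\phi(\xi)\mid y]\le\frac12\Var\phi(\xi)$ for every real function $\phi$.
\end{defn}

\begin{lem}
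\label{diffuse}
\begin{enumerate}
\item If $\nu$ is $2I$-stable then $\xi$ is diffuse.
\item If $\xi$ is diffuse then its cumulant tensors satisfy $\|\kappa_j\|\le2^{j/2}j!\sqrt{\dim V}$ for all $j\ge3$.
\end{enumerate}
\end{lem}

Part 1 is the usual link between convex envelopes and maximal correlation \cite{AGKN}. Part 2 iterates a Poincar\'e inequality on Appell polynomials, a device borrowed from the study of log-concave measures.

\begin{proof}
\emph{Part 1:} Suppose $\E\phi(\xi)=0$, and split $\nu$ into $(1\pm t\phi(\xi))\nu$ with equal weights. The cost is $\frac12t^2\E\phi^2+O(t^4)$. In the two pieces $y$ has relative density $1\pm t\E[\phi\mid y]$, so $I(\omega;y)=\frac12t^2\E(\E[\phi\mid y])^2+O(t^4)$. Apply stability and \eqref{info}, and let $t\to0$.

\emph{Part 2:} Conditional expectation given $y$ is adjoint to conditional expectation given $\xi$, so also $\Var\E[f(y)\mid\xi]\le\frac12\Var f(y)$. The Gaussian Poincar\'e inequality now gives, for polynomials $f$,
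\begin{equation}
\label{poincare}
\Var f(y)\le2\,\E\Var(f(y)\mid\xi)\le2\,\E|\nabla f(y)|^2.
\end{equation}
Translate so that $y\in V$. Let $\psi(\theta):=\log\E e^{\ip\theta y}$, and let $A_k(y)$ be the $k$th derivative tensor of $e^{\ip\theta y-\psi(\theta)}$ at $\theta=0$. Then $\E A_k=0$ for $k\ge1$, and $\partial_i\ip T{A_k}=k\ip{T(e_i,\cdot)}{A_{k-1}}$ for symmetric $T$. Induction using \eqref{poincare} gives
$$
\E\ip T{A_k}^2\le2^k(k!)^2\|T\|^2.
$$
Differentiating the identity $\E[y_ie^{\ip\theta y-\psi(\theta)}]=\partial_i\psi(\theta)$ shows that $\E[y_iA_k]$ is the slice $\kappa_{k+1}(e_i,\cdot)$ of the cumulant tensor of $y$. Since $\Var y_i\le2$, this slice has norm at most $2^{(k+1)/2}k!$ by Cauchy--Schwarz. Sum the squares over $i$, and note that $y$ and $\xi$ have the same cumulants of order at least three.
\end{proof}

\section{Results}
\label{thmsec}

Fix $\eta>0$. From now on $C$ and $c$ denote positive constants depending only on $\eta$, and $0<\ep\le1/2$.

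\begin{thm}
\label{main}
Let $P$ be a distribution on $\R^d$ and $S$ a class of threshold functions. Suppose that either
\begin{enumerate}
\item $P$ is supported on $\X_d$, or
\item every member of $S$ has weights $(w,w_0)\in\X_{d+1}$.
\end{enumerate}
Then there is a linear space of functions whose dimension $n$ satisfies
$$
\log n\le C\,b^{1/2}d^{1/2+\eta}\ep^{-23},
$$
and which contains, for each $h\in S$, a $[0,1]$-valued $\hat h$ with $\E_P|h-\hat h|\le\ep$. Consequently the network class $K_{nn}:=\cobar S$ satisfies
$$
c_n(K_{nn})\le\ep^{1/p},\qquad\Nco(\ep^{1/p},K_{nn})\le n+1
$$
in $L_p(P)$, for every $1\le p<\infty$.
\end{thm}

We have not tried to optimize the power of $\ep$. It is asked in \cite{BB} whether node classes are convex cores. On the cube, theorem \ref{main} shows that the threshold nodes are very far from being a core under \emph{any} distribution that makes their covering number exponential in $d$.

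The theorem is a consequence of the following structural result. Here and below $Y:=\ip ax$, where $a$ and $x$ are independent.

\begin{thm}
\label{margin}
Let $\nu$ be a distribution on $\X_d$ and $\mu$ a finitely supported distribution on $\R^d$, with $1\le|Y|\le2^{4d^2}$ on the support of $\mu\times\nu$. Then $\mu\times\nu$ has a splitting into product distributions, of cost at most $Cb^{1/2}d^{1/2+\eta}\ep^{-22}$, such that in every piece
$$
\Pr\big(|Y|<\delta\|Y\|_2\big)\le\ep,\qquad\text{where }\delta:=c\,\ep^6/\log^3d.
$$
The probability and the norm are both taken within the piece.
\end{thm}

For the proofs, set
$$
J:=\max(2,\lceil3/\eta\rceil),\qquad\alpha:=(bd)^{-1/2}.
$$
Note that $1/d\le\alpha\le d^{-1/2}$.

\subsection{Random variables with small high cumulants}

Marcinkiewicz \cite{Marc} proved that a random variable with finitely many non-zero cumulants is Gaussian. Quantitative forms of this fact were used to prove central limit theorems in \cite{MS}. The form we need involves only finitely many moments, and assumes nothing about the cumulants of orders $3,\dots,J$.

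\begin{lem}
\label{scalar}
There is an $A=A(J)\ge J+1$ with the following property. Let $m\ge A$ be even and $u>0$. Let $W$ be a bounded real random variable with $\Var W\le mu^2$, whose cumulants satisfy $|\kappa_j|\le j!\,u^j$ for $J<j\le m$. Then
\begin{enumerate}
\item $\|W-\E W\|_m\le Amu$;
\item if $\Var W=mu^2$, then $W$ lies in any given interval of length $u$ with probability at most $A/\sqrt m$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\E W=0$, $u=1$ and $m$ is large. Put $\psi(z):=\sum_{j=2}^m\kappa_jz^j/j!$, and let $r$ be the largest number in $(0,1/2]$ with
$$
\sum_{j=2}^m|\kappa_j|r^j/j!\le m/100.
$$
By Cauchy's estimate, the $k$th Taylor coefficient of $e^\psi$ has modulus at most $e^{m/100}r^{-k}$. For $k\le m$ this coefficient is $\E W^k/k!$, so
\begin{equation}
\label{moment}
\E(rW)^m\le m!\,e^{m/100}.
\end{equation}

Let $|z|\le r/10$ and $t(w):=\sum_{k<m}w^k/k!$. Then $|\E t(zW)-e^{\psi(z)}|\le2e^{m/100}10^{-m}$. Moreover,
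\begin{align*}
|e^{zW}-t(zW)|&\le2\cdot10^{-m}(rW)^m/m!&&\text{if }|rW|\le m,\\
|t(zW)|&\le e^{m/10}(rW/m)^m&&\text{if }|rW|>m.
\end{align*}
Together with \eqref{moment} and Stirling's formula, these give
\begin{equation}
\label{mgf}
\big|\E[e^{zW};|rW|\le m]-e^{\psi(z)}\big|\le e^{-m/2},\qquad\Pr(|rW|>m)\le e^{-m/2}.
\end{equation}
It follows that $|e^{\psi(z)}|\le e^{\psi(\re z)}+2e^{-m/2}$. As $\psi(\re z)\ge-m/100$, we obtain
\begin{equation}
\label{ridge}
\re\psi(z)\le\psi(\re z)+\log2\qquad(|z|\le r/10).
\end{equation}

We claim that $r\ge r_0$ for all large $m$, where $r_0=r_0(J)\in(0,1/4]$. Otherwise there is a sequence of examples with $m\to\infty$ and $r\to0$. The coefficients of $100\psi(rz)/m$ then have absolute sum $1$. The quadratic coefficient is at most $50r^2$, and the absolute sum of those beyond degree $J$ tends to zero. So a subsequence converges uniformly on the unit disc to a real polynomial whose lowest term is $\gamma z^k$, with $\gamma\ne0$ and $3\le k\le J$. Passing to the limit in \eqref{ridge} and letting $|z|\to0$, we find
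$$
\gamma\cos k\varphi\le\gamma\cos^k\varphi\qquad\text{for all }\varphi.
$$
This fails at $\varphi=2\pi/k$ if $\gamma>0$, and at $\varphi=\pi/k$ if $\gamma<0$. The claim follows.

Part 1 is now immediate from \eqref{moment}. For part 2, if $\lambda$ is real and $|\lambda|\le r_0^3$ then
$$
\re\psi(i\lambda)\le-m\lambda^2/2+(|\lambda|/r)^3m/100\le-m\lambda^2/4.
$$
By \eqref{mgf}, $|\E e^{i\lambda W}|\le e^{-m\lambda^2/4}+2e^{-m/2}$ for these $\lambda$. Esseen's inequality \cite{Petrov} states that an interval of length $1/R$ has probability at most an absolute constant times $R^{-1}\int_{-R}^R|\E e^{i\lambda W}|\,d\lambda$. Take $R=r_0^3$.
\end{proof}

\subsection{Regular input distributions}

\begin{defn}
A distribution $\nu$ on $\X_d$ is \emph{regular} if its support lies in a translate of a subspace $V$, and $V$ has an inner product in which $x\sim\nu$ is diffuse and has variance between $\alpha/6$ and $\alpha$ in every unit direction.
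\end{defn}

The next lemma is the only step in the proof of theorem \ref{margin} that uses integrality. Its volume argument is modelled on outlier removal \cite{DV}.

\begin{lem}
\label{regular}
There is a lower semicontinuous functional $\Phi$ on the distributions on $\X_d$, with $0\le\Phi\le C\sqrt{bd}\log d$, such that splitting never increases the average of $\Phi$ and every $\Phi$-stable distribution is regular.
\end{lem}

\begin{proof}
Let $\Lambda:=100d$. A \emph{frame} is a subspace $V\subseteq\R^d$ with a Euclidean norm, such that $V$ is spanned by vectors of $\X_d-\X_d$ of norm at most $\Lambda$. Let $\Delta(V)$ be the covolume of the lattice $V\cap\Z^d$ in this norm, with $\Delta(\{0\})=1$. Then $\Delta(V)\le\Lambda^{\dim V}$, so the \emph{price}
$$
\alpha\log\big((2\Lambda)^{\dim V}/\Delta(V)\big)
$$
of the frame is non-negative. Define $\Phi(\nu)$ to be the minimum of $2I(\nu)$ plus the price, over frames having a translate that contains the support of $\nu$. Here $I$ is computed in the frame, with $\xi=x$.

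Taking $V=\R^d$, with the usual norm divided by $2^b\sqrt d$, proves the upper bound on $\Phi$. Frames of bounded price form a finite union of compact sets, so the minimum is attained and $\Phi$ is lower semicontinuous. A frame for $\nu$ also serves for its pieces, so by \eqref{info} splitting does not increase the average of $\Phi$.

Now let $\nu$ be $\Phi$-stable and work in an optimal frame. Keeping this frame for the pieces of any splitting shows that $\nu$ is $2I$-stable. Hence $x$ is diffuse. Fix a unit vector $e\in V$ and put $v:=\Var\ip ex$.

\emph{Upper bound:} Replace the squared norm by $|x|^2-t\ip ex^2$, with $t>0$ small. This is still a frame, and its price is higher by $\alpha t/2+o(t)$. In a scalar Gaussian channel, the derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean square error \cite{GSV}. Applying this conditionally on the component of $y$ orthogonal to $e$, we see that $2I$ falls by $t\,\E\Var(\ip ex\mid y)+o(t)$. Diffuseness and optimality therefore give
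$$
v/2\le\E\Var(\ip ex\mid y)\le\alpha/2.
$$

\emph{Lower bound:} Split $\nu=(1-p)\nu_0+p\nu_1$, where $\nu_0$ is $\nu$ conditioned on $|x-\E x|\le\Lambda/4$. By the upper bound, $p\le16\alpha d/\Lambda^2\le1/625$. Since $\alpha d\ge1$, the cost is at most $2\sqrt p\le0.08\alpha$. Keep the old frame for $\nu_1$. Let $V_0$ be the span of the differences of support points of $\nu_0$. These differences have norm at most $\Lambda/2$.

If $V_0=V$, give $\nu_0$ the squared norm $|x|^2+3\ip ex^2$. This is a frame, and its price is lower by $\alpha\log2$. The change amounts to an additional observation of $\sqrt3\ip ex$ in unit Gaussian noise, so it raises $2I(\nu_0)$ by at most $3\Var_{\nu_0}\ip ex\le3v/(1-p)$.

If $V_0\ne V$, give $\nu_0$ the restriction of the norm to $V_0$, which leaves $I(\nu_0)$ unchanged. Extending a basis of $V_0\cap\Z^d$ by integer vectors of norm at most $\Lambda$ shows that $\Delta(V)\le\Delta(V_0)\Lambda^{\dim V-\dim V_0}$. So the price again falls by at least $\alpha\log2$.

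In both cases stability gives $(1-p)\alpha\log2-3v\le0.08\alpha$, and hence $v\ge\alpha/6$.
\end{proof}

For regular $\nu$, define vectors in $\R\oplus V$ by
$$
\tilde x:=(\sqrt\alpha,\ x-\E x),\qquad\tilde a:=(\ip a{\E x}/\sqrt\alpha,\ a_V),
$$
where $a_V$ represents the functional $a$ in the inner product of $V$. Then
\begin{equation}
\label{iso}
Y=\ip{\tilde a}{\tilde x},\qquad|\tilde a|^2\le(6/\alpha)\,\E_xY^2.
\end{equation}
Although $|\tilde x|^2$ may be of order $\alpha d$, the next lemma says that $\tilde x$ acts on high cumulants almost as if it had bounded length.

\begin{lem}
\label{cumulant}
Let $\nu$ be regular and $m\ge A$ even. Put $U:=C_1md^{1/J}$, where $C_1$ is sufficiently large in terms of $J$.
\begin{enumerate}
\item $\|\ip e{\tilde x}\|_m\le U$ for every unit vector $e\in\R\oplus V$.
\item If $\kappa_j$ are the cumulant tensors of any diffuse vector in $\R\oplus V$, then with probability at least $1-2^{-m}$ over $x\sim\nu$,
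$$
|\kappa_j[\tilde x]|\le j!\,U^j\qquad\text{for all }J<j\le m.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Let $z$ be any bounded random vector in a Euclidean space of dimension at most $d+1$. Let $z'$ be an independent copy and $\theta_k:=\|\ip z{z'}\|_k$. Given a symmetric $j$-tensor $T$ with $j\le m$, choose an even $k$ with $m\le jk\le3m$. By Cauchy--Schwarz,
$$
\E\,T[z]^k=\ip{T^{\otimes k}}{\E z^{\otimes jk}}\le\|T\|^k\big(\E\ip z{z'}^{jk}\big)^{1/2},
$$
and therefore
\begin{equation}
\label{tensor}
\big\|\,|T[z]|^{1/j}\big\|_m\le\|T\|^{1/j}\theta_{3m}^{1/2}.
\end{equation}
For a diffuse $\xi$ with cumulant tensors $\kappa_j$, let $u_\xi(z):=\max_{J<j\le m}|\kappa_j[z]/j!|^{1/j}$. Lemma \ref{diffuse} gives $\|\kappa_j/j!\|^{1/j}\le2d^{1/(2J)}$ for $j>J$. Taking the maximum costs a factor of at most $m^{1/m}\le2$, so
\begin{equation}
\label{ubound}
\|u_\xi(z)\|_m\le4d^{1/(2J)}\theta_{3m}^{1/2}.
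\end{equation}

We first apply this with $z=x-\E x$, which is itself diffuse. Its covariance $\Sigma$ satisfies $\|\Sigma\|\le\alpha\sqrt d\le1$. For fixed $z'$, lemma \ref{scalar} applies to $W=\ip z{z'}$ with $u=u_z(z')+\Sigma[z']^{1/2}$ (if this vanishes then $W=0$). Averaging over $z'$ and using \eqref{tensor} and \eqref{ubound},
$$
\theta_m\le5Am\,d^{1/(2J)}\theta_{3m}^{1/2}\qquad\text{for every even }m\ge A.
$$
Let $\Theta$ be the supremum of $\theta_m/m^2$ over these $m$. It is finite because $z$ is bounded, and we have shown that $\Theta\le15Ad^{1/(2J)}\sqrt\Theta$. Thus $\theta_m\le225A^2m^2d^{1/J}$.

Since $\ip{\tilde x}{\tilde x'}=\alpha+\ip z{z'}$, the moments $\theta_m$ of $\tilde x$ obey the same bound with a larger constant. Part 1 now follows from \eqref{tensor} with $j=1$. Also \eqref{ubound} gives $\|u_\xi(\tilde x)\|_m\le U/2$, and part 2 follows by Markov's inequality.
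\end{proof}

\subsection{Proof of theorem \ref{margin}}

Choose a power of two $m\le C\ep^{-2}\log d$ so large that
\begin{equation}
\label{mchoice}
m\ge64A^2/\ep^2,\qquad m\ge\log(4d^2+1),\qquad2^m\ge10^4mU^2/(\alpha\ep).
\end{equation}
We measure progress by the entropy of $\ell:=\lfloor\log_2|Y|\rfloor$, which is at most $m$. The next lemma shows that if $Y$ is often small then this entropy can be reduced cheaply.

\begin{lem}
\label{round}
In the setting of theorem \ref{margin}, let $\nu$ be regular. Suppose that $\sigma$ is a power of two with $\sigma^2\le\E_xY^2<4\sigma^2$ for every $a$ in the support of $\mu$, and that
$$
\Pr\big(|Y|<\sigma/(2m^3)\big)>\ep.
$$
Then for some $q\ge\alpha/(800mU^2)$ there is a finite splitting of $\mu\times\nu$ into products which costs at most $192m^7U^2q/\alpha+\log2$ and lowers the average entropy of $\ell$ by at least $q\ep^2/4$.
\end{lem}

\begin{proof}
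\emph{Choice of scale:} By \eqref{iso}, $|\tilde a|^2\le24\sigma^2/\alpha$. So lemma \ref{cumulant} gives $\|Y\|_m\le M:=5U\sigma/\sqrt\alpha$, and
$$
\E[Y^2;|Y|\ge2M]\le4M^22^{-m}\le\sigma^2/4.
$$
Hence the range $\sigma/2\le|Y|<2M$ contributes at least $\sigma^2/2$ to $\E Y^2$. By \eqref{mchoice} this range is covered by at most $m$ dyadic intervals. There is therefore a power of two $\tau\in[\sigma/2,2M)$ with
\begin{equation}
\label{qbound}
q:=\Pr(|Y|\ge\tau)\ge\frac{\sigma^2}{8m\tau^2}\ge\frac\alpha{800mU^2}.
\end{equation}
In particular $2^{-m}\le\ep q/8$. Put $u_0:=\tau/m^3$ and let $B$ be the event $|Y|<u_0$. It is determined by $\ell$, and $\Pr(B)>\ep$.

\emph{Splitting the weights:} Apply lemma \ref{stable} to $\mu$ with the functional $2I$, taking $\xi:=U\tilde a/u_0$. In each piece $\mu_\omega$ the vector $\xi$ is diffuse. By \eqref{info} and \eqref{qbound} the cost is at most
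$$
\E|\xi|^2\le\frac{24m^6U^2\sigma^2}{\alpha\tau^2}\le\frac{192m^7U^2q}\alpha.
$$
Call $(\omega,x)$ \emph{good} if, conditionally on $(\omega,x)$, the cumulants of $Y$ satisfy $|\kappa_j|\le j!\,u_0^j$ for $J<j\le m$. Since $\omega$ and $x$ are independent, lemma \ref{cumulant} shows that $(\omega,x)$ is good with probability at least $1-2^{-m}$.

\emph{Splitting the inputs:} Let $s^2$ and $v^2$ be the second moment and variance of $Y$ given $(\omega,x)$, and define
$$
\beta:=\mathbf 1[s\ge mu_0].
$$
For each $\omega$, split $\nu$ according to $\beta$. This costs at most $\log2$, and all the pieces are products. For a good pair, lemma \ref{scalar} applies to the conditional law of $Y$ with $u=\max(u_0,v/\sqrt m)$.

Suppose the pair is good and $\beta=0$. The conditional $L_m$ norm of $Y$ is at most
$$
s+Amu\le\tau(m^{-2}+Am^{-3/2})\le\tau/2,
$$
so $|Y|\ge\tau$ has conditional probability at most $2^{-m}$. Consequently
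$$
\Pr(\beta=1)\ge q-2\cdot2^{-m}\ge q/2.
$$

Suppose the pair is good and $\beta=1$. If $v\ge\sqrt m\,u_0$, part 2 of lemma \ref{scalar} bounds the conditional probability of $B$ by $2A/\sqrt m\le\ep/4$. Otherwise the conditional mean of $Y$ has modulus at least $(m-1)u_0$, and Chebyshev's inequality gives the bound $m/(m-2)^2\le\ep/4$. Allowing for the pairs that are not good,
$$
\Pr(B\mid\beta=1)\le\ep/4+2^{-m}/(q/2)\le\ep/2.
$$

The average entropy of $\ell$ falls by $I(\omega,\beta;\ell)\ge I(\beta;\mathbf 1_B)$. By Pinsker's inequality this is at least $\Pr(\beta=1)\cdot2(\ep/2)^2\ge q\ep^2/4$.
\end{proof}

To prove the theorem, start with $\mu\times\nu$ and repeat the following steps on every current piece.
\begin{itemize}
\item[(a)] Split the input distribution into regular pieces, using lemmas \ref{stable} and \ref{regular}.
\item[(b)] In each resulting piece, split the weight distribution according to the power of two $\sigma$ with $\sigma^2\le\E_xY^2<4\sigma^2$.
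\item[(c)] Stop on those pieces where $\Pr(|Y|<\sigma/(2m^3))\le\ep$. Apply lemma \ref{round} to the others.
\end{itemize}

No step increases the average of $\Phi$ or the average entropy of $\ell$. The cost of (a) is at most the fall in $\Phi$ that it causes. So all uses of (a) together have expected cost at most $C\sqrt{bd}\log d$.

Each use of (b) costs at most $m$. Apart from the first, charge it to the preceding use of lemma \ref{round}. By the lower bound on $q$, that use then costs at most $Cm^7U^2q/\alpha$, which is at most $Cm^7U^2/(\alpha\ep^2)$ times the fall it causes in the entropy of $\ell$. The expected total fall is at most $m$. Hence, after any number of rounds, the total cost is at most
$$
C\sqrt{bd}\log d+m+\frac{Cm^8U^2}{\alpha\ep^2}\le C\sqrt{bd}\;d^{2/J}\ep^{-22}\log^{10}d\le Cb^{1/2}d^{1/2+\eta}\ep^{-22}.
$$

Each use of lemma \ref{round} lowers the entropy by at least a fixed positive amount, so the expected number of rounds is finite. The stopped pieces therefore form a countable splitting. As entropy on a finite set is bounded, its cost is the limit of the costs above. In a stopped piece $\|Y\|_2<2\sigma$, so the theorem holds with any $\delta\le1/(4m^3)$. \qed

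\subsection{Proof of theorem \ref{main}}

We first convert the splitting into a matrix of low rank.

\begin{lem}
\label{lowrank}
Let $\mathcal T$ be the set of threshold functions on $\X_d$. For any distributions $\mu$ on $\mathcal T$ and $\nu$ on $\X_d$, there is a matrix $F\colon\mathcal T\times\X_d\to[0,1]$ with
$$
\log\rank F\le Cb^{1/2}d^{1/2+\eta}\ep^{-23},\qquad\E_{\mu\times\nu}|h(x)-F(h,x)|\le\ep.
$$
\end{lem}

\begin{proof}
Append a coordinate $1$ to each input. Represent $h$ by a vertex $a$ of the non-empty polyhedron
$$
\{a\in\R^{d+1}:(2h(x)-1)\ip ax\ge1\text{ for all }x\}.
$$
Cramer's rule gives $|a_i|\le(d+1)!\,2^{b(d+1)}$, so theorem \ref{margin} applies in dimension $d+1$. Let $\sum_\omega p_\omega\,\mu_\omega\times\nu_\omega$ be the resulting splitting and $\Gamma$ its cost.

Let $f_\omega:=d\mu_\omega/d\mu$ and $g_\omega:=d\nu_\omega/d\nu$, extended by zero off the supports. Under the joint law of $(\omega,a,x)$, both $\log^+f_\omega(a)$ and $\log^+g_\omega(x)$ have mean at most $\Gamma+1$. Put $L:=(\Gamma+1)/\ep$.

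In piece $\omega$, choose coordinates on the span of the inputs so that $\E xx^{\mathsf T}$ is the identity, and use dual coordinates for $a$. Then $\E|x|^2\le d+1$ and $\E|a|^2=\|Y\|_2^2$. Redefine $f_\omega$ to be zero where $f_\omega>e^L$ or $|a|^2>\|Y\|_2^2/\ep$. Redefine $g_\omega$ to be zero where $g_\omega>e^L$ or $|x|^2>(d+1)/\ep$. By Markov's inequality this discards total mass at most $4\ep$. On what remains,
$$
|Y|\le\|Y\|_2\sqrt{d+1}/\ep.
$$
By Jackson's theorem there is a polynomial $Q_\omega$ of degree $D=O(\sqrt d/(\delta\ep^2))$ which maps this range into $[0,1]$ and is within $\ep$ of $\mathbf 1[Y>0]$ wherever $|Y|\ge\delta\|Y\|_2$ in the range. The matrix
$$
F_\omega(a,x):=f_\omega(a)\,g_\omega(x)\,Q_\omega(\ip ax)
$$
has rank at most $(d+2)^D$ and entries in $[0,e^{2L}]$. The average $\bar F:=\sum_\omega p_\omega F_\omega$ has entries in $[0,1]$, and $\E|h(x)-\bar F(h,x)|\le6\ep$.

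There are $2^{O(d^3)}$ entries. By Hoeffding's inequality, the mean of $O(e^{4L}d^3/\ep^2)$ independent samples of $F_\omega$ is, with positive probability, within $\ep$ of $\bar F$ at every entry. Dividing this mean by $1+\ep$ gives a matrix of the required rank, with entries in $[0,1]$ and error at most $8\ep$. Finally replace $\ep$ by $\ep/8$.
\end{proof}

In case 1 of theorem \ref{main}, apply lemma \ref{lowrank} with error $\ep/2$, with $\nu=P$, and with $\mu$ uniform on the restrictions of $S$ to $\X_d$. At least half of these functions are within $\ep$ of their rows of $F$. Repeat on those that remain. After $O(d^3)$ rounds none are left, and the sum of the row spaces is the required space.

In case 2, exchange weights and inputs. Each $x\in\R^d$ defines a threshold function $(w,w_0)\mapsto\mathbf 1[\ip wx-w_0>0]$ on $\X_{d+1}$. Let $\mu$ be the law of this function under $P$, let $\nu$ be uniform on the weight vectors not yet approximated, and argue as before with the columns of $F$.

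For the last assertion, $\|h-\hat h\|_{L_p(P)}\le\ep^{1/p}$ because $|h-\hat h|\le1$. There are finitely many $\hat h$, so a basis of the space can be scaled until its absolutely convex hull contains them all. The error bound then passes to $\cobar S$ by convexity, and \cite[Theorem 1]{BB} bounds $\Nco$. \qed

\subsection{The exponent $1/2$ in theorem \ref{margin} is tight}

We use the set disjointness distribution of \cite{BFS}. Let $d=k+1\ge8$, and let $a_1,\dots,a_k,x_1,\dots,x_k$ be independent bits of mean $\rho:=k^{-1/2}$. Take weights $(2^da_1,\dots,2^da_k,-1)$ and input $(x_1,\dots,x_k,1)$, so that
$$
Y=2^d\sum_ia_ix_i-1,\qquad\Pr(Y=-1)\ge1/4.
$$
Consider any splitting into products satisfying the conclusion of theorem \ref{margin} with $\ep=1/10$, even for a margin as small as $\delta=2^{-d/2}$.

The pieces in which $\Pr(Y=-1)>1/10$ have total weight at least $1/6$. In such a piece $\|Y\|_2\le1/\delta$, so $\sum_i\E a_i\,\E x_i\le1/8$. Thus, for at least $k/2$ indices, one of $\E a_i$ and $\E x_i$ is at most $\rho/2$. Each such bit has relative entropy at least $\rho/8$ from its original law. Relative entropy from a product measure is superadditive, so the splitting costs at least $\sqrt k/96$.

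We do not know whether the exponent in theorem \ref{main} is also tight. However, polynomially many features are not always enough, as a standard construction based on \cite{ABFR} shows. Let $z$ be uniform on $\{\pm1\}^k$. With probability at least $0.99$ a sum $\sum_{i\in R}z_i$ lies in $[-10\sqrt k,10\sqrt k]$. By interpolation, each of the $2^k$ parities therefore agrees with a polynomial of degree at most $10\sqrt k$ with probability at least $0.99$. Let $x$ list the monomials in $z$ of degree at most $10\sqrt k$, so that $\log d=O(\sqrt k\log k)$. If $c_n(K_{nn})<0.1$ in $L_2$, then all the parities lie within $0.4$ of a space of dimension $n+1$. Bessel's inequality gives $n+1\ge0.84\cdot2^k$, that is,
$$
\log n=\Omega\big((\log d/\log\log d)^2\big).
$$

\section{Neural network applications}
\label{appsec}

\subsection{Hidden nodes as features}

The features constructed above have no simple description. One motivation in \cite{BB} was that features might be learnt from related tasks, and it turns out that randomly drawn tasks are themselves adequate features. The sampling argument is that of \cite{FKV}.

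\begin{cor}
\label{nodes}
Let $P$, $S$ and $n$ be as in theorem \ref{main}, and draw $h,h_1,\dots,h_N$ independently from any distribution on $S$. The expected squared $L_2(P)$ distance from $h$ to the span of $h_1,\dots,h_N$ is at most $\ep+n/N$. Moreover, there are $O(d^3n/\ep)$ members of $S$ whose span is within $2\sqrt\ep$ of every function in $K_{nn}$.
\end{cor}

\begin{proof}
Let $\phi_i$ be orthonormal eigenfunctions of $\E\,h\otimes h$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Theorem \ref{main} implies that $\sum_{i>n}\lambda_i\le\ep$. The function
$$
\hat\phi_i:=\frac1{N\lambda_i}\sum_{j=1}^N\ip{h_j}{\phi_i}h_j
$$
has mean $\phi_i$, and $\E\|\hat\phi_i-\phi_i\|^2\le1/(N\lambda_i)$. Since $\E\ip h{\phi_i}\ip h{\phi_j}=\lambda_i\mathbf 1[i=j]$,
$$
\E\Big\|h-\sum_{i\le n}\ip h{\phi_i}\hat\phi_i\Big\|^2=\sum_{i>n}\lambda_i+\sum_{i\le n}\lambda_i\,\E\|\hat\phi_i-\phi_i\|^2\le\ep+\frac nN.
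$$
For the second assertion take $N=\lceil n/\ep\rceil$ and repeat the halving argument from the proof of theorem \ref{main}.
\end{proof}

So for every distribution on the cube there is one fixed hidden layer of $\exp(d^{1/2+o(1)})$ threshold nodes on which training the output weights alone suffices. In particular, given this layer, $L_1$ regression \cite{KKMS} learns halfspaces agnostically to any fixed excess error in time $\exp(d^{1/2+o(1)})$. The layer depends only on the input distribution and the accuracy. We do not give an algorithm for finding it.

\subsection{Other activations and deeper networks}

Let $P$ be supported on $\X_d$ and let $S$ contain all threshold functions. A node whose activation is monotone with values in $[0,1]$ lies in $\cobar S$, whatever its weights. Hence theorem \ref{main} applies unchanged to sigmoidal networks.

Next let $f=g(h_1,\dots,h_k)$, where $h_i\in S$ and $g\colon\{0,1\}^k\to[0,1]$ is arbitrary. This includes networks of any depth with $k$ threshold nodes in the first layer. The multilinear extension of $g$ is $1$-Lipschitz in each variable on $[0,1]^k$. So if each $\hat h_i$ has error $\ep/k$, then $g(\hat h_1,\dots,\hat h_k)$ is within $\ep$ of $f$ in $L_1(P)$. It lies in the span of products of at most $k$ features. Thus all such $f$ are approximated by one space, whose dimension $n$ satisfies
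$$
\log n\le Cb^{1/2}d^{1/2+\eta}k^{24}\ep^{-23}.
$$
For fixed $b$ and $\ep$ this remains subexponential when $k$ is a small power of $d$.

\subsection{Real inputs and real weights}

Theorem \ref{main} gains nothing over covering numbers when both the inputs and the weights need $d$ or more bits. A minute amount of input noise removes this restriction. Let $P$ be obtained from any distribution on $[-1,1]^d$ by adding independent noise uniform on $[-\rho,\rho]^d$, where $0<\rho\le1$. Rounding each coordinate to a multiple of $2^{-b}$ changes $\ip wx$ by at most $2^{-b}d\|w\|_\infty$. Considering the noise in the coordinate of largest weight, we see that rounding changes any given threshold function with probability at most $2^{-b}d/\rho$.

Apply theorem \ref{main} to the rounded inputs, with $2^b$ of order $d/(\rho\ep)$. We obtain $c_n(K_{nn})\le\ep$ in $L_1(P)$, for unrestricted real weights, with
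$$
\log n\le Cd^{1/2+\eta}\ep^{-23}\sqrt{\log(d/(\rho\ep))}.
$$
(If more than $d$ bits are required, this bound already follows from \cite{Haussler}.) For fixed $\ep$ and $\gamma>0$, it is subexponential even when the noise is as small as $\rho=\exp(-d^{1-\gamma})$.

\end{document}
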